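\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\At}{\widetilde A}
\newcommand{\lt}{\widetilde\lambda}
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\newcommand{\fnorm}[1]{\left\|#1\right\|_{\mathrm F}}
\newcommand{\lnorm}[1]{\left\|#1\right\|_{L^2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newenvironment{Proof}{\noindent{\em Proof:}}{\hspace*{\fill}$\diamond$\par\medskip}

\begin{document}

\title{Element-wise Matrix Sparsification at the Eigenvalue Threshold via a Bernstein Inequality for the Spectral Radius}
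\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Element-wise sampling approximates an $n\times n$ matrix of stable rank $k$ to relative error $\varepsilon$ in the spectral norm with $O(nk\ln n/\varepsilon^2)$ entries. We prove that the leading eigenvalues of every symmetric matrix cost far less. A sketch with $\max\{(1+\delta)nk,\ O(k^2\ln^2(2k)/\varepsilon^2)\}+n/4$ expected entries, sampled in one pass, has the same leading eigenvalues up to relative error $\varepsilon$ and no spurious ones. No incoherence, rank or eigengap assumption is made, and the coefficient one is sharp for this sampler. The method yields a dimension-free Bernstein inequality for the spectral radius with optimal leading constants. It also excludes outliers for deformations of an i.i.d.\ matrix by a matrix of any rank and norm, assuming only a second moment.
\end{abstract}

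\section{Introduction}

Achlioptas and McSherry~\cite{AM07} proposed to speed up eigenvalue and eigenvector computations by running them on a sparse random sketch $\At$ of the input $A\in\R^{n\times n}$. The quality of such a sketch is usually measured by $\|A-\At\|_2$. Drineas and Zouzias~\cite{DZ11} deduced from the matrix Bernstein inequality that $28n\sr(A)\ln(\sqrt2n)/\varepsilon^2$ entries make this error at most $\varepsilon\norm A$, where $\sr(A)=\fnorm A^2/\norm A^2$ is the stable rank. Any approximation in norm must pay the product of $n$ and $\varepsilon^{-2}$ (see Section~\ref{sec:related}). We study the eigenvalues of the sketch directly. For every symmetric matrix, the product becomes a maximum, the factor $\ln n$ disappears, and the coefficient of $n\sr(A)$ drops to one.

\begin{algorithm}
\caption{Asymmetric Element-wise Sampling}
\begin{algorithmic}[1]
\STATE \underline{\textbf{Input:}} a non-zero $A\in\R^{n\times n}$ and a budget $s>0$.
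\STATE \textbf{Let} $q_{ij}=sA_{ij}^2/\fnorm A^2$ and $p_{ij}=\min\big\{1,\ \max\{q_{ij},\sqrt{q_{ij}/n}\}\big\}$.
\STATE \textbf{For} each ordered pair $(i,j)$, independently, \textbf{set} $\At_{ij}=A_{ij}/p_{ij}$ with probability $p_{ij}$, and $\At_{ij}=0$ otherwise.
\STATE \underline{\textbf{Output:}} $\At$.
\end{algorithmic}
\end{algorithm}

Algorithm~1 uses the probabilities of~\cite{AM07} with their polylogarithmic factor deleted. Positions $(i,j)$ and $(j,i)$ are sampled independently, so $\At$ need not be symmetric even when $A$ is. We write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of a symmetric $A$, and $\lt_1,\dots,\lt_n$ for those of $\At$, in order of non-increasing real part. Our main result follows.

\begin{thm}\label{thm:main}
For all $\delta,\eta\in(0,1)$ there is a constant $C=C(\delta,\eta)$ with the following property. Let $A\in\R^{n\times n}$ be symmetric, let $0<\lambda\le\norm A$ and $0<\varepsilon\le1$, and put $k=\fnorm A^2/\lambda^2$. If
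\begin{equation}\label{eq:s}
s\ \ge\ \max\left\{(1+\delta)\,nk,\ \ \frac{C\,k^2\ln^2(2k)}{\varepsilon^2}\right\},
\end{equation}
then, with probability at least $1-\eta$, the output of Algorithm~1 satisfies
\[
|\lt_i-\lambda_i|\le\varepsilon\lambda\qquad\text{for every $i$ with }\max\{|\lambda_i|,|\lt_i|\}\ge\lambda .
\]
The sketch has at most $s+n/4$ non-zero entries in expectation, and one pass over $A$ suffices to build it.
\end{thm}

For $\lambda=\norm A$ we have $k=\sr(A)$, and the spectral radius $\rho(\At)$ equals $(1\pm\varepsilon)\norm A$. If the stable rank is bounded, then $O(n)$ entries give relative error $O(n^{-1/2})$, an accuracy at which approximation in norm can require $\Omega(n^2)$ entries. Singular values of a non-symmetric $A$ are obtained by applying the theorem to $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$.

Eigenvectors become informative at the same threshold, and the eigengap enters only the term that does not involve $n$.

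\begin{thm}\label{thm:vec}
For all $\delta,\eta\in(0,1)$ there is $C=C(\delta,\eta)$ with the following property. Let $\mu\ne0$ be a simple eigenvalue of a symmetric $A$, with unit eigenvector $u$, at distance at least $\gamma|\mu|$ from the other eigenvalues, where $0<\gamma\le1$. Put $k=\fnorm A^2/\mu^2$ and run Algorithm~1 with $s\ge\max\{(1+\delta)nk,\ Ck^2/\gamma^2\}$. Let $\widetilde\mu$ be an eigenvalue of $\At$ nearest to $\mu$, with unit right eigenvector $\widetilde u$. Then
\[
\Prob\left(|\widetilde\mu-\mu|\le\frac{C\fnorm A}{\sqrt s}\right)\ge1-\eta
\qquad\text{and}\qquad
\E\,|u^T\widetilde u|^2\ \ge\ 1-\frac{nk}{s}-\eta .
\]
\end{thm}

These results come from a general analysis of independent perturbations. We call $X\in\Cx^{n\times n}$ a \emph{noise matrix} if its entries are independent and have mean zero. Throughout, $S$ is the matrix of its variances, and $v,L>0$ are numbers such that
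\[
S_{ij}=\E|X_{ij}|^2\le v\qquad\text{and}\qquad |X_{ij}|\le L .
\]
The next theorem takes the place of Weyl's inequality. It applies to other sampling distributions and to random rounding as well.

\begin{thm}\label{thm:weyl}
For all $\delta,\eta\in(0,1)$ and $M\ge1$ there is $C=C(\delta,\eta,M)$ with the following property. Let $A$ be real symmetric, let $X$ be a noise matrix, and let $\At=A+X$. Suppose that
\[
(1+\delta)\max\{\sqrt{\rho(S)},\,L\}\le\lambda\le\norm A\qquad\text{and}\qquad nv\le M\lambda^2 .
\]
Put $k=\fnorm A^2/\lambda^2$ and $\Delta=C\sqrt{kv}\,\ln(2k)$. If $\Delta\le\lambda$, then, with probability at least $1-\eta$, we have $|\lt_i-\lambda_i|\le\Delta$ for every $i$ with $\max\{|\lambda_i|,|\lt_i|\}\ge\lambda$.
\end{thm}

The matrix Bernstein inequality gives $\norm X=O(\sqrt{nv\ln n}+L\ln n)$. Its counterpart for the spectral radius does not involve the dimension, even after multiplication by an arbitrary matrix.

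\begin{thm}\label{thm:radius}
For all $\delta,\eta\in(0,1)$ there is $C=C(\delta,\eta)$ such that, for every noise matrix $X$ and every $G\in\Cx^{n\times n}$, with probability at least $1-\eta$,
\[
\rho(GX)\ \le\ (1+\delta)\max\left\{\sqrt v\fnorm G,\ L\norm G\right\}+C\sqrt v\norm G .
\]
\end{thm}

Taking $G$ to be a resolvent leads to a statement about deformations that need not be normal, of low rank, or of bounded norm.

\begin{cor}\label{cor:iid}
Let $X_n=(\xi_{ij}/\sqrt n)_{i,j\le n}$, where the $\xi_{ij}$ are i.i.d.\ complex variables with mean zero and variance one. Let $A_n\in\Cx^{n\times n}$ be deterministic, and let $\Omega\subset\Cx$ be an open set on which $G_n(z)=(z\Id-A_n)^{-1}$ exists and satisfies
\[
\limsup_{n\to\infty}\ \sup_{z\in\Omega}\frac{\fnorm{G_n(z)}^2}{n}<1
\qquad\text{and}\qquad
\sup_{z\in\Omega}\norm{G_n(z)}=o(\sqrt n).
\]
Then, with probability tending to one, a fixed compact subset of $\Omega$ contains no eigenvalue of $A_n+X_n$, and a fixed Jordan curve in $\Omega$ encloses equally many eigenvalues of $A_n$ and of $A_n+X_n$.
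\end{cor}

Our constants grow very quickly as $\delta$ or $\eta$ tends to zero, so the sharp thresholds are mainly of asymptotic interest. We do not know whether the factor $\ln^2(2k)$ in Eqn.~\eqref{eq:s} is needed.

\section{Related Work}\label{sec:related}

Table~\ref{tab:summary} compares Theorem~\ref{thm:main} with earlier bounds. The sparsifiers of~\cite{AM07,AHK06,DZ11,AKL13,BKKS21} approximate $A$ in norm. That guarantee is stronger than ours, and it is necessarily more expensive. Let $\one$ be the all-ones vector, let $A=\one\one^T/n$, and suppose that $\norm{A-B}\le\varepsilon$ with $n^{-1/2}\le\varepsilon\le1/4$. Since $\norm{B\one-\one}^2\le n/16$, at least $3n/4$ rows of $B$ have sum at least $1/2$. Every row of $B$ has length at most $2\varepsilon$. By Cauchy--Schwarz, $B$ has at least $3n/(64\varepsilon^2)$ non-zero entries.

The same matrix shows that $1+\delta$ cannot be replaced by any $d<1$ in Eqn.~\eqref{eq:s}. For $s=dn$, Algorithm~1 keeps each entry with probability $p=\sqrt d/n$. By Harris' inequality, the sampled digraph has no directed cycle with probability at least $\prod_{\ell\ge1}(1-p^\ell)^{n^\ell/\ell}$, which tends to $1-\sqrt d$. On that event $\At$ is nilpotent.

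The benefit of asymmetric noise is known for incoherent matrices. Chen, Cheng and Fan~\cite{CCF21} proved that it improves the eigenvalue error by nearly $\sqrt n$ for incoherent matrices of low rank, when the signal dominates the matrix Bernstein bound. Small eigengaps were treated in~\cite{CWC21}. The closest work to ours is by Bordenave, Coste and Nadakuditi~\cite{BCN23}. For uniform sampling of $O(n)$ entries of an incoherent matrix, they identified the threshold that appears in Theorem~\ref{thm:weyl} and computed the eigenvector overlaps. Their failure probability is polynomially small, which is better than ours. Their eigenvalue error is $n^{-c}$, with $c$ tending to zero at the threshold. Theorem~\ref{thm:weyl} gives the rate $n^{-1/2}$ at any fixed distance above the threshold, allows arbitrary eigenvectors and clusters of eigenvalues, and remains effective for $k$ up to order $n/\ln^2n$.

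Given the row norms, one can also estimate eigenvalues from a random principal submatrix~\cite{SW25,MWW26}. The cost is then independent of $n$, but it grows like $\varepsilon^{-4}$.

Our method builds on Bordenave, Chafa\"{\i} and Garc\'{\i}a-Zelada~\cite{BCGZ22}. They bounded the spectral radius of an i.i.d.\ matrix by combining the second moment of $\det(\Id-wX)$ with the limiting law of traces of fixed powers. Their approach was extended to sparse matrices in~\cite{Cos23}, to variance profiles in~\cite{HL25}, and to deformations of bounded rank in~\cite{Han24,HLN26}. The case $E=0$ of our Lemma~\ref{lem:profile} is essentially in~\cite{HL25}. We add three ingredients: determinant bounds on whole Frobenius balls of matrices $G$, a dimension-free trace estimate for arbitrary $G$, and a counting argument that needs no eigengap.

For $G=\Id$, a bound of order $\sqrt{nv}+L$ on the spectral radius follows from~\cite{BBK20}. Both leading constants in Theorem~\ref{thm:radius} are optimal already in this case. The circular law shows this for the first. For the second, take a diagonal $X$ whose entries equal $1$ and $-1$ with probability $1/(4n)$ each, and zero otherwise. Corollary~\ref{cor:iid} extends the stability theorems of Tao~\cite{Tao13} and of Bordenave and Capitaine~\cite{BC16}, which assume a fourth moment and a deformation of bounded norm.

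\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Number of entries}&\textbf{Citation}&\textbf{Comments}\\
\hline\hline
$28nk\ln(\sqrt2n)/\varepsilon^2$&\cite{DZ11}&any $A$; approximation in norm\\ \hline
$k^2\varepsilon^{-4}\,\mathrm{polylog}(k/\varepsilon)$&\cite{MWW26}&row norms known in advance\\ \hline
$O\big((n+\varepsilon^{-2})\ln n\big)$&\cite{CCF21}&incoherent; stated here for rank one\\ \hline
$O(n)$&\cite{BCN23}&incoherent; $k=O(1)$; $\varepsilon=n^{-c}$\\ \hline
$\max\{(1+\delta)nk,\ Ck^2\ln^2(2k)/\varepsilon^2\}+n/4$&Theorem~\ref{thm:main}&any symmetric $A$; one pass\\ \hline
\end{tabular}
\caption{Entries that suffice to recover the dominant eigenvalue of a symmetric matrix of stable rank $k$ to relative error $\varepsilon$, with constant probability.}\label{tab:summary}
\end{table}

\section{Background}

\subsection{Notation}

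We write $\norm\cdot$ for the Euclidean and spectral norms, $\fnorm\cdot$ for the Frobenius norm, and $\lnorm Y=(\E\norm Y^2)^{1/2}$ for a random scalar or vector $Y$. The submatrix of $G$ with rows $J$ and columns $I$ is $G_{J,I}$. For a noise matrix $X$ we define the random polynomial
\[
F(G)=\det(\Id-GX),\qquad G\in\Cx^{n\times n}.
\]
We use two standard facts about holomorphic functions.
\begin{itemize}
\item[(F1)] Let $h$ be a random scalar or vector function, holomorphic near a closed disc, with $\E\norm h\le B$ at each boundary point. Shrink the disc about its center by a factor $r<1$. Then $\E\sup\norm h\le B/(1-r)$ on the smaller disc. This follows from Cauchy's formula.
\item[(F2)] Let $\Psi$ be a polynomial map from a complex normed space to a Hilbert space, with $\|\Psi\|\le B$ on the closed ball of radius $R$ about $G$. Then $\|\Psi(G+E)-\Psi(G)\|\le2B\|E\|/R$ for $\|E\|\le R$. The derivative of $\Psi$ at $G$ in any direction $E$ obeys the same bound. This is the Schwarz lemma for $\zeta\mapsto\Psi(G+\zeta E)-\Psi(G)$.
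\end{itemize}

\subsection{The Sampling and its One-pass Implementation}\label{sec:onepass}

\begin{lem}\label{lem:sampling}
In Algorithm~1, $\sum_{i,j}p_{ij}\le s+n/4$, and $X=\At-A$ is a noise matrix with $v=\fnorm A^2/s$ and $L=\sqrt{nv}$.
\end{lem}

\begin{Proof}
The first claim follows from $\sqrt{q_{ij}/n}\le q_{ij}+1/(4n)$ and $\sum q_{ij}=s$. If $p_{ij}\in\{0,1\}$, then $X_{ij}=0$. Otherwise, since $q_{ij}=A_{ij}^2/v$, we have $\E X_{ij}^2\le A_{ij}^2/p_{ij}\le v$ and $|X_{ij}|\le|A_{ij}|/p_{ij}\le\sqrt{nv}$.
\end{Proof}

The one-pass implementation follows~\cite{AM07}. Give each arriving entry an independent uniform label in $[0,1]$. Compute $p_{ij}$ with the running sum of squares in place of $\fnorm A^2$, and store the entry for as long as its label is at most $p_{ij}$. These probabilities only decrease, so the final sample has the correct law. By Lemma~\ref{lem:sampling}, applied to the entries seen so far, the expected number of stored entries is at most $s+n/4$ at each moment.

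\section{Proof of Theorem~\ref{thm:radius}}

Large eigenvalues of $GX$ correspond to small zeros of $w\mapsto F(wG)$. Lemma~\ref{lem:det} bounds this function, Lemma~\ref{lem:trace} bounds the first Taylor coefficients of its logarithm, and Lemma~\ref{lem:zero} shows that the two bounds together exclude zeros.

\subsection{Bounding the Determinant}

Expanding in principal minors and using the Cauchy--Binet formula gives
\[
F(G)=\sum_{\phi:I\to J}\pm\det(G_{J,I})\prod_{i\in I}X_{i\phi(i)},
\]
where $\phi$ runs over all bijections between subsets of $\{1,\dots,n\}$, including the empty one. Distinct monomials in this sum are orthogonal, because some entry of $X$ occurs in exactly one of them. Hence
\begin{equation}\label{eq:exact}
\E|F(G)|^2=\sum_{\phi:I\to J}|\det G_{J,I}|^2\prod_{i\in I}S_{i\phi(i)} .
\end{equation}
The squared moduli of the $\ell\times\ell$ minors of a matrix $E$ add up to the $\ell$-th elementary symmetric polynomial in its squared singular values. Therefore
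\begin{equation}\label{eq:minors}
\ell!\sum_{|I|=|J|=\ell}|\det E_{J,I}|^2\le\fnorm E^{2\ell}.
\end{equation}
Substituting $S_{ij}\le v$ in Eqn.~\eqref{eq:exact} and summing over $\ell=|I|$ proves the following lemma.

\begin{lem}\label{lem:det}
If $v\fnorm G^2<1$, then $\E|F(G)|^2\le(1-v\fnorm G^2)^{-1}$. The entries of $X$ need not be bounded.
\end{lem}

\subsection{Bounding the Traces}

\begin{lem}\label{lem:trace}
Let $G^\circ$ have entries $|G_{ij}|^2$, and let $M,B\ge1$. Suppose that $L\norm G\le1$, that $v\fnorm G^2\le M$, and that $\tr\big((SG^\circ)^d\big)\le B$ for all $d\ge1$. Then, for every $m\ge1$,
\[
\E\left|\tr\big((GX)^m\big)\right|^2\le m^2\left(2B^2+(2m)^{2m}M^m\sqrt v\norm G\right).
\]
\end{lem}

\begin{Proof}
Rescale $G$ and $X$ by reciprocal factors so that $\norm G=1$ and $L\le1$. Put $\Phi=\fnorm G\ge1$. Let $r_j$ be the length of row $j$ of $G$, and $c_i$ the length of column $i$. Then $r_j,c_i\le1$ and $\sum r_j^2=\sum c_i^2=\Phi^2$.

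Let $P$ consist of two copies of $\mathbb Z_m$, and write $p+1$ for the successor of $p$ in its copy. Then
\[
\left|\tr\big((GX)^m\big)\right|^2=\sum_{(i_p,j_p)_{p\in P}}\ \prod_{p\in P}X^{(p)}_{i_pj_p}G^{(p)}_{j_pi_{p+1}},
\]
where the superscript denotes complex conjugation on the second copy. Group the terms by the partition of $P$ that records which pairs $(i_p,j_p)$ coincide. A partition with a singleton has expectation zero. A partition with $q\le m$ blocks, all of size at least two, contributes
\begin{equation}\label{eq:partition}
v^q\sum\ \prod_{\alpha}\omega_\alpha(i_\alpha,j_\alpha)\prod_{p\in P}G^{(p)}_{j_{[p]}\,i_{[p+1]}} .
\end{equation}
Here $\alpha$ runs over the blocks, $[p]$ is the block of $p$, and the sum is over distinct pairs $(i_\alpha,j_\alpha)$. The number $v\,\omega_\alpha(i,j)$ is a mixed moment of $X_{ij}$ of order $|\alpha|$, so $|\omega_\alpha(i,j)|\le S_{ij}/v\le1$.

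View the $2q$ indices as the vertices of a bipartite multigraph, with an edge from $j_{[p]}$ to $i_{[p+1]}$ for each $p$. Both $i_\alpha$ and $j_\alpha$ have degree $|\alpha|\ge2$.

\emph{A basic estimate.} Sum the product of the moduli of the $G$-factors over all values of the indices. Summing over one $i$-vertex replaces each of its edges $|G_{ji}|$ by $r_j$: use Cauchy--Schwarz on two of the edges and $|G_{ji}|\le r_j$ on the others. After all the $i$-vertices are summed, each $j$-vertex contributes $\sum_jr_j^{|\alpha|}\le\Phi^2$. The total is at most $\Phi^{2q}$. Applying this to the partitions obtained by merging two blocks, we see that dropping the distinctness requirement changes the sum in Eqn.~\eqref{eq:partition} by at most $\binom q2\Phi^{2q-2}$.

\emph{Case 1: some vertex of degree at least three has two distinct neighbors.} By symmetry we may assume that it is an $i$-vertex. Keep three of its edges that are not all parallel, and replace all other edges of the graph by factors $r_j$ as above. Suppose first that the three edges have distinct ends. Each end carries at least one factor $r_j$, so these four vertices contribute at most
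\[
\sum_i\Big(\sum_j|G_{ji}|r_j\Big)^3\le\sum_ic_i^3\Phi^3\le\Phi^5
\]
in place of $\Phi^6$. If instead two of the edges are parallel, the three vertices involved contribute at most $\sum_ic_i^2\sum_j|G_{ji}|r_j\le\Phi^3$ in place of $\Phi^4$. Either way, the unrestricted sum has modulus at most $\Phi^{2q-1}$.

\emph{Case 2: some vertex has two distinct neighbors, and all such vertices have degree two.} A neighbor of such a vertex is joined to it by a single edge, so it also has two distinct neighbors. Hence some component is a simple cycle of length at least four. Choose adjacent vertices $i_\alpha$ and $j_{\alpha'}$ on it with $\alpha\ne\alpha'$. Let $j'$ and $i'$ be their respective other neighbors.

Fix all indices except $i_\alpha$ and $j_{\alpha'}$. No factor $\omega$ involves both, so the sum over these two indices has the form $x^TG^{(p)}y$ with $|x_j|\le|G_{ji'}|$ and $|y_i|\le|G_{j'i}|$. Its modulus is at most $c_{i'}r_{j'}$. Now take moduli of the remaining factors. If $j''$ is the other neighbor of $i'$, then $\sum_{i'}c_{i'}|G_{j''i'}|\le\Phi\,r_{j''}$. Sum the other $i$-vertices, and then the $q-1$ remaining $j$-vertices, as in the basic estimate. The bound is again $\Phi^{2q-1}$.

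In Cases 1 and 2, the contribution~\eqref{eq:partition} thus has modulus at most $m^2v^q\Phi^{2q-1}\le m^2M^m\sqrt v$. There are at most $(2m)^{2m}$ partitions.

\emph{Case 3: every vertex has exactly one neighbor.} Then $p\mapsto p+1$ permutes the blocks, with at most two orbits. Each bundle of parallel edges has modulus at most $|G_{ji}|^2$. Hence~\eqref{eq:partition} is bounded by the product of $\tr((SG^\circ)^d)$ over the orbits, where $d$ is the length of the orbit. This is at most $B^2$.

On each copy of $\mathbb Z_m$, such a partition is congruence modulo a divisor of $m$. If no block meets both copies, the partition is determined by the two divisors. Otherwise it is determined by one divisor and one offset. So there are at most $2m^2$ partitions in Case~3, and the lemma follows.
\end{Proof}

\subsection{Excluding Zeros}

\begin{lem}\label{lem:zero}
For all $R>1$, $B\ge1$ and $\eta\in(0,1)$ there are $K$ and $c>0$ with the following property. Let $Z(\zeta)$ be a random matrix, holomorphic near $|\zeta|\le2$. Suppose that, for all $|\zeta|=2$, $|w|=R$ and $1\le m\le K$,
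\[
\E|\det(\Id-wZ(\zeta))|\le B\qquad\text{and}\qquad\E|\tr(Z(\zeta)^m)|\le BmR^{-m}.
\]
Then, with probability at least $1-\eta$, we have $|\det(\Id-wZ(\zeta))|\ge c$ for all $|\zeta|\le1$ and $|w|\le1$.
\end{lem}

\begin{Proof}
Let $a_m(\zeta)$ be the coefficient of $w^m$ in the determinant. Cauchy's estimate gives $\E|a_m(\zeta)|\le BR^{-m}$ for $|\zeta|=2$. Put
\[
U=\sum_{m\ge1}R^{m/2}\sup_{|\zeta|\le1}|a_m(\zeta)|+\sum_{m=1}^K\frac{R^{m/2}}m\sup_{|\zeta|\le1}|\tr(Z(\zeta)^m)| .
\]
By (F1) and Markov's inequality, $U\le U_0:=4B/(\eta(\sqrt R-1))$ with probability at least $1-\eta$. Since $U_0$ does not depend on $K$, we may choose $K$ so that $2e^{U_0}R^{-K/2}\le1/2$.

On this event, fix $|\zeta|\le1$ and consider the entire function
\[
\psi(w)=\det(\Id-wZ(\zeta))\exp\Big(\sum_{m=1}^K\frac{w^m}m\tr(Z(\zeta)^m)\Big)-1 .
\]
By the Taylor series of $\ln\det$, it vanishes at zero to order at least $K+1$. Its modulus is at most $2e^{U_0}$ for $|w|\le\sqrt R$. The Schwarz lemma gives $|\psi(w)|\le1/2$ for $|w|\le1$. Hence the determinant has modulus at least $e^{-U_0}/2$ there.
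\end{Proof}

\begin{lem}\label{lem:flat}
For all $\delta,\eta\in(0,1)$ there is $c>0$ with the following property. Let $G(\zeta)$ be holomorphic near $|\zeta|\le2$, and suppose that on this disc
\[
\sqrt v\fnorm{G(\zeta)}\le1-\delta,\qquad L\norm{G(\zeta)}\le1-\delta,\qquad\sqrt v\norm{G(\zeta)}\le c .
\]
Then, with probability at least $1-\eta$, we have $|F(wG(\zeta))|\ge c$ for all $|\zeta|\le1$ and $|w|\le1$.
\end{lem}

\begin{Proof}
Apply Lemma~\ref{lem:zero} with $Z=GX$, $R=1+\delta$ and $B=2/\delta$. Its first hypothesis follows from Lemma~\ref{lem:det}. For the second, note that $\tr((SH^\circ)^d)\le(v\fnorm H^2)^d$ for every matrix $H$. Lemma~\ref{lem:trace} therefore applies to $RG(\zeta)$ with both of its constants equal to one. If $c\le(2K)^{-2K}$, it gives $\lnorm{\tr((RGX)^m)}\le2m$ for $m\le K$.
\end{Proof}

To prove Theorem~\ref{thm:radius}, take $c$ from Lemma~\ref{lem:flat} with $\delta/(1+\delta)$ in place of $\delta$, and set $C=1/c$. For $G\ne0$, let $t$ be the claimed bound. The lemma applies to the constant function $G/t$. Thus $\det(\Id-wGX/t)$ has no zero with $|w|\le1$, which means that $\rho(GX)<t$.

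\subsection{Proof of Corollary~\ref{cor:iid}}

Fix a closed disc $\mathcal D$ such that the concentric closed disc $2\mathcal D$ of twice the radius lies in $\Omega$. Choose $\delta\le1/2$ so that $\fnorm{G_n(z)}\le(1-\delta)\sqrt n$ on $\Omega$ for large $n$, and put $g_n=\sup_\Omega\norm{G_n}$. Obtain $X'$ from $X_n$ by zeroing the entries of modulus above $1/(4g_n)$ and subtracting the mean. Then $X'$ is a noise matrix with $v=1/n$ and $L=1/(2g_n)$. Given $\eta$, Lemma~\ref{lem:flat} shows for large $n$ that, with probability at least $1-\eta$,
\[
|\det(\Id-wG_n(z)X')|\ge c\qquad\text{for all }z\in\mathcal D,\ |w|\le1 .
\]

Since $\sqrt n/g_n\to\infty$, the entries of $X''=X_n-X'$ have variance at most $\theta_n^2/n$ for some positive $\theta_n\to0$. For $|\zeta|\le\delta^2/(2\theta_n)$, the matrix $X'+\zeta X''$ is a noise matrix with variances at most $(1+\delta^2/2)^2/n$. By Lemma~\ref{lem:det}, $\det(\Id-wG_n(z)(X'+\zeta X''))$ is bounded in $L^2$, uniformly in such $\zeta$, in $z\in2\mathcal D$ and in $|w|\le1+\delta$. By (F2), its values at $\zeta=0$ and $\zeta=1$ differ by $O(\theta_n)$ in $L^2$. By (F1), applied in $z$ and in $w$, the supremum of this difference over $z\in\mathcal D$ and $|w|\le1$ tends to zero in probability.

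As $\eta$ is arbitrary, with probability tending to one no matrix $A_n+wX_n$ with $|w|\le1$ has an eigenvalue in $\mathcal D$. Finitely many such discs cover the given compact set or curve. Letting $w$ run from $0$ to $1$ proves the claim about the number of enclosed eigenvalues.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:weyl}}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:weyl} with $M=1$ and $\sqrt{1+\delta}$ in place of $1+\delta$. Indeed, Lemma~\ref{lem:sampling} gives $\rho(S)\le nv=L^2=\lambda^2nk/s$ and $\sqrt{kv}=\lambda k/\sqrt s$.

To prove Theorem~\ref{thm:weyl}, we study the rational function
\begin{equation}\label{eq:Q}
Q(z)=\frac{F\big((z\Id-A)^{-1}\big)}{F(\Id/z)}=\frac{z^n\det(z\Id-\At)}{\det(z\Id-A)\det(z\Id-X)} .
\end{equation}
We show that $Q$ is close to one even very near the large eigenvalues of $A$, and then compare its zeros with its poles.

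\subsection{Bounding $F$ near Multiples of the Identity}

\begin{lem}\label{lem:profile}
Suppose that $nv\le M$ and $\rho(S)\le1-\delta$. There are $c,C>0$, depending only on $\delta$ and $M$, such that $\tr(S^d)\le C$ for all $d\ge1$, and $\lnorm{F(w\Id+E)}\le C$ whenever $|w|\le1$ and $\sqrt v\fnorm E\le c$.
\end{lem}

\begin{Proof}
All constants in this proof depend only on $\delta$ and $M$. The matrix $T=(1+\delta)S$ has entries in $[0,2M/n]$, and $\rho(T)\le1-\delta^2$. Thus $\tr T\le2M$. The squared moduli of its eigenvalues sum to at most $\fnorm T^2$, so $\tr(T^d)\le4M^2(1-\delta^2)^{d-2}$ for $d\ge2$. This proves the first claim, and it shows that
\[
\det(\Id-T)^{-1}=\exp\Big(\sum_{d\ge1}\frac{\tr(T^d)}d\Big)\le C_1 .
\]
Each row of $\Id-T+\one\one^T/n$ has squared length at most $1+O(1/n)$, so Hadamard's inequality bounds its determinant by a constant. That determinant equals $\det(\Id-T)\big(1+\one^T(\Id-T)^{-1}\one/n\big)$. Hence the entries of the non-negative matrix $(\Id-T)^{-1}$ sum to $O(n)$. It follows that every entry of
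\[
\sum_{d\ge1}T^d=T+T(\Id-T)^{-1}T
\]
is at most $2v+O(nv^2)\le C_2v$.

For $|I|=|J|$, expanding in the entries of $w\Id$ gives
\[
\det(w\Id+E)_{J,I}=\sum_{V\subset I\cap J}\pm\,w^{|V|}\det E_{J\setminus V,\,I\setminus V}.
\]
Apply Cauchy--Schwarz with the weights $\delta^{|I\setminus V|}$, whose sum is at most $(1+\delta)^{|I|}$. Then Eqn.~\eqref{eq:exact} yields
\[
\E|F(w\Id+E)|^2\le\sum_{\phi:I\to J}\ \sum_{V\subset I\cap J}\delta^{-|I\setminus V|}\,|\det E_{J\setminus V,\,I\setminus V}|^2\prod_{i\in I}T_{i\phi(i)} .
\]
Fix the sets $I'=I\setminus V$ and $J'=J\setminus V$, of common size $\ell$. From each point of $I'$, apply $\phi$ repeatedly until the image lies outside $V$. This produces $\ell$ walks of positive length that match $I'$ with $J'$. The rest of $V$ is a union of cycles of $\phi$, and the walks and cycles determine $(\phi,V)$.

The total $T$-weight of all possible systems of walks is at most $\ell!(C_2v)^\ell$. That of all collections of distinct cycles is at most $\exp(\sum_d\tr(T^d)/d)\le C_1$. By Eqn.~\eqref{eq:minors},
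\[
\E|F(w\Id+E)|^2\le C_1\sum_{\ell\ge0}\left(C_2v\fnorm E^2/\delta\right)^\ell,
\]
which is at most $2C_1$ when $c$ is small enough.
\end{Proof}

\begin{lem}\label{lem:two}
Let $0<\beta\le1/8$ and $a=1-4\beta$. Suppose that $\max\{\sqrt{\rho(S)},L\}\le a^2$ and $nv\le M$. There are $c,C_0>0$, depending only on $\beta,M,\eta$, such that:
\begin{itemize}
\item[(a)] $\lnorm{F(\Id/z+E)}\le C_0$ whenever $|z|\ge a$ and $\sqrt v\fnorm E\le c$;
\item[(b)] if $v\le c$, then with probability at least $1-\eta/2$ we have $|F(\Id/z)|\ge c$ for all $|z|\ge a$.
\end{itemize}
\end{lem}

\begin{Proof}
Part (a) is Lemma~\ref{lem:profile} for $X/a$. For (b), let $X'=a^{-3/2}X$. Its entries are bounded by one, their variances are at most $8v$, and its variance matrix has spectral radius at most $a$. Lemma~\ref{lem:profile} bounds $\lnorm{\det(\Id-wX')}$ for $|w|=1$, and it verifies the trace hypothesis of Lemma~\ref{lem:trace} for $G=\Id$. Thus $\lnorm{\tr((X')^m)}\le Bm$ for $m\le K$, with $B$ independent of $K$, as soon as $v$ is small enough in terms of $K$ and $M$. Apply Lemma~\ref{lem:zero} with $Z=X/a$ and $R=a^{-1/2}$.
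\end{Proof}

\subsection{Bounding $|Q-1|$}

Rescale so that $\lambda=1$. Then $\sum_j\lambda_j^2=k\ge1$. Choose $0<\beta\le1/8$ with $(1+\delta)^{-1}\le(1-4\beta)^2$, so that Lemma~\ref{lem:two} applies. Put
\[
t=C_1\sqrt{kv},\qquad h=2t\ln(100k),\qquad\omega=2e^{-\beta/(2t)} .
\]
The constant $C_1$ is fixed in Lemma~\ref{lem:Q}, and the constant $C$ of the theorem is chosen after it.

The hypothesis $\Delta\le1$ says that $t\le C_1/(C\ln(2k))$. By taking $C$ large, we can therefore make $t$ and $v$ as small as we wish, and also arrange that
\begin{equation}\label{eq:small}
2h+2t\le\min\{\beta,\Delta\}\qquad\text{and}\qquad n\omega\le1/40 .
\end{equation}
For the last inequality, use $n\le M/v=MC_1^2k/t^2$. We have $ke^{-\beta/(4t)}\le1$ once $C\ge4C_1/\beta$, and $t^{-2}e^{-\beta/(4t)}$ tends to zero with $t$. Define
\[
\Omega=\left\{z\in\Cx:\ |z|\ge1-3\beta,\ \ \min_j|z-\lambda_j|\ge2t\right\}.
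\]

\begin{lem}\label{lem:Q}
If $C_1$ is large enough in terms of $\delta,\eta,M$, then with probability at least $1-\eta$ we have $\rho(X)<1-4\beta$ and $|Q-1|\le1/10$ on $\Omega$.
\end{lem}

\begin{Proof}
Let $E(z)=(z\Id-A)^{-1}-\Id/z$ and $D(z)=F(\Id/z+E(z))-F(\Id/z)$. Let $\mathcal N$ be the $t$-neighborhood of $\partial\Omega$. Every $z\in\mathcal N$ has $|z|\ge1-4\beta\ge1/2$ and $|z-\lambda_j|\ge t$ for all $j$, so
\[
v\fnorm{E(z)}^2=v\sum_j\frac{\lambda_j^2}{|z|^2|z-\lambda_j|^2}\le\frac{4vk}{t^2}=\frac4{C_1^2} .
\]
For large $C_1$, Lemma~\ref{lem:two}(a) and (F2) give $\E|D(z)|^2\le C'v\sum_j\lambda_j^2|z-\lambda_j|^{-2}$ on $\mathcal N$, where $C'$ does not depend on $C_1$.

The set $\mathcal N$ lies in the union of the strip $|\im z|\le3t$ and an annulus of width $2t$. It therefore meets any disc of radius $r\ge t$ in area $O(tr)$. Summing over dyadic distances from $\lambda_j$ shows that the area integral of $|z-\lambda_j|^{-2}$ over $\mathcal N$ is at most an absolute constant.

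The function $D$ is holomorphic on $\Omega\cup\mathcal N$ and vanishes at infinity. The maximum principle and the mean value inequality now give
\[
\E\sup_\Omega|D|^2\le\frac1{\pi t^2}\int_{\mathcal N}\E|D|^2=O\left(\frac{C'vk}{t^2}\right)=O\left(\frac{C'}{C_1^2}\right).
\]
For large $C_1$, we thus have $\sup_\Omega|D|\le c/10$ with probability at least $1-\eta/2$. Combine this with Lemma~\ref{lem:two}(b) and the identity $Q-1=D/F(\Id/z)$.
\end{Proof}

\subsection{Bounding $|\lt_i-\lambda_i|$}

The rest of the proof is deterministic and takes place on the event of Lemma~\ref{lem:Q}. By Eqn.~\eqref{eq:Q}, no $\lt_i$ lies in $\Omega$. So each $\lt_i$ lies in the disc $|z|<1-3\beta$ or in the strip $|\im z|<2t$. Let $N(y)$ and $\widetilde N(y)$ be the numbers of eigenvalues of $A$ and of $\At$ with real part at least $y$.

Without an eigengap there may be no contour in $\Omega$ that separates the eigenvalues, so we count with a smoothed step function. For $x\ge1-2\beta$, let
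\[
f(z)=\frac1{1+e^{-\zeta}},\qquad\zeta=\frac{z-x}{2t}.
\]
It has the following elementary properties.
\begin{itemize}
\item[(i)] If $|\im z|\le2t$, then $\re e^{-\zeta}>0$, so $0\le\re f(z)\le1$. If in addition $\re z\ge x$, then $\re f(z)\ge1/2$.
\item[(ii)] If $\re\zeta\le-1$, then $|f(z)|\le2e^{\re\zeta}$. If $\re\zeta\ge1$, then $|1-f(z)|\le2e^{-\re\zeta}$. In particular, $|f(z)|\le\omega$ when $\re z\le x-\beta$.
\end{itemize}

Let $\Gamma$ be the boundary of the union of the disc $|z|\le1-3\beta$ and a rectangle $|\im z|\le2t$, $|\re z|\le R$, with $R$ large. Then $\Gamma\subset\Omega$. It encloses all zeros and poles of $Q$, and no pole of $f$.

On the lines $\im\zeta=\pm1$ we have $|\cosh(\zeta/2)|^2\ge\frac34\cosh^2(\re\zeta/2)$, so the integral of $|f'|$ along each of them is at most $4/3$. By (ii) and $f'=f(1-f)/(2t)$, the rest of $\Gamma$ contributes at most one when $t$ is small and $R$ is large. Hence $\int_\Gamma|f'|\le4$. The principal logarithm satisfies $|\ln Q|\le1/5$ on $\Gamma$, and integration by parts gives
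\[
\left|\frac1{2\pi}\oint_\Gamma f\,\frac{Q'}Q\,dz\right|=\left|\frac1{2\pi}\oint_\Gamma f'\ln Q\,dz\right|\le\frac14 .
\]
Evaluate the left side by residues, using Eqn.~\eqref{eq:Q}. The factors $z^n$ and $\det(z\Id-X)$ contribute at most $2n\omega$. Thus
\begin{equation}\label{eq:smooth}
\Big|\sum_if(\lt_i)-\sum_if(\lambda_i)\Big|\le0.3\qquad\text{for every }x\ge1-2\beta .
\end{equation}

First take $x=1-2\beta$. Since $N(1-3\beta)\le k/(1-3\beta)^2\le3k$, properties (i) and (ii) give
\[
\tfrac12\widetilde N(1-2\beta)-n\omega\le\re\sum_if(\lt_i)\le3k+n\omega+0.3 .
\]
So each of $A$ and $\At$ has at most $7k$ eigenvalues with real part at least $1-2\beta$.

Now take any $x\ge1-\beta$. For either matrix, the eigenvalues with real part below $1-2\beta$ contribute at most $n\omega$ to the sum in Eqn.~\eqref{eq:smooth}. The others number at most $7k$ and lie in the strip, where $0\le\re f\le1$. By (ii), $f$ is within $1/(50k)$ of one when $\re z\ge x+h$, and within $1/(50k)$ of zero when $\re z\le x-h$. Since $n\omega+7/50<0.2$,
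\[
\widetilde N(x+h)-0.2\le\re\sum_if(\lt_i)\le\widetilde N(x-h)+0.2,
\]
and the same holds for $A$ and $N$. The counts are integers, so Eqn.~\eqref{eq:smooth} implies
\begin{equation}\label{eq:count}
\widetilde N(x+h)\le N(x-h)\quad\text{and}\quad N(x+h)\le\widetilde N(x-h)\qquad\text{for every }x\ge1-\beta .
\end{equation}

Suppose that $y=\max\{\lambda_i,\re\lt_i\}\ge1-2t$. Eqn.~\eqref{eq:count} with $x=y-h$ shows that both numbers are at least $y-2h\ge1-\beta$. Then $\lt_i$ lies in the strip, and by Eqn.~\eqref{eq:small},
\[
|\lt_i-\lambda_i|\le2h+2t\le\Delta .
\]
The same argument for $-A$ and $-\At$ handles the case $\min\{\lambda_i,\re\lt_i\}\le-1+2t$. These two cases cover every $i$ with $\max\{|\lambda_i|,|\lt_i|\}\ge1$, because $|\lt_i|\ge1$ forces $|\im\lt_i|<2t$. This proves Theorem~\ref{thm:weyl}.

\section{Proof of Theorem~\ref{thm:vec}}

Rescale so that $\mu=1$. Then $X=\At-A$ has $v=k/s$ and $L^2=\tau$, where $\tau=nv\le1/(1+\delta)$. We show that $\widetilde u$ is nearly parallel to $\sum_{m\le K}X^mu$ for a constant $K$. We begin with the length of this vector.

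\subsection{Bounding the Truncated Neumann Series}

\begin{lem}\label{lem:walks}
For every $K$ there is $C_K$ such that $\E\big\|\sum_{m=0}^KX^mu\big\|_2^2\le(1-\tau)^{-1}+C_Kv$.
\end{lem}

\begin{Proof}
The $(i,j)$ entry of $\E[(X^m)^TX^{m'}]$ is a sum over pairs of directed walks, of lengths $m$ and $m'$, that start at $i$ and $j$ and have a common end. A pair contributes only if each directed edge that it uses is used at least twice. Each such edge then gives a factor of modulus at most $v$. The distinct edges form a connected multigraph, in which opposite edges are counted separately.

If this multigraph is a tree, neither walk can repeat an edge, so the two walks are the same path. These terms require $i=j$ and $m=m'$, and their total lies in $[0,\tau^m]$.

Otherwise the multigraph has $g$ vertices and at least $g$ edges. The number of possible shapes is bounded in terms of $K$. Each shape contributes at most $n^{g-1}v^g\le v$ if $i=j$, and at most $n^{g-2}v^g\le v^2$ if $i\ne j$. A matrix with such entries has norm at most $v+nv^2\le2v$. Summing over $m,m'\le K$ proves the lemma.
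\end{Proof}

\subsection{Locating the Eigenpair}

Put $\eta'=\eta/8$, and choose $0<\beta\le1/8$ with $(1+\delta)^{-1/2}\le(1-4\beta)^2$. We use Lemma~\ref{lem:two} with $M=1$ and with $\eta'$ in place of $\eta$. Implied constants depend only on $\delta$ and $\eta$. Let $\theta=\sqrt{kv}/\gamma$. By hypothesis $\theta\le C^{-1/2}$, so $\theta$ is as small as we wish. Also $\sqrt v\le\theta\gamma$.

Define the vector polynomial $Y(G)=\adj(\Id-GX)\,u$, which satisfies $Y-Fu=GXY$. By Jacobi's formula, for any vector $b$, the derivative of $F$ at $G$ in the direction $ub^TG$ is $-b^T(Y-Fu)$. Suppose that $|z|\ge1-4\beta$ and $\sqrt v\fnorm{G-\Id/z}\le c/2$. Then Lemma~\ref{lem:two}(a) and (F2) give
\begin{equation}\label{eq:iso}
\lnorm{b^T\big(Y(G)-F(G)u\big)}=O\big(\sqrt v\,\|G^Tb\|_2\big).
\end{equation}
Summing the squares over the standard basis vectors $b$ shows that $\lnorm{Y(G)}=O(1)$ on this ball. So (F2) applies to $Y$ as well.

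Let $A'=A-uu^T$ and $G_z=(z\Id-A')^{-1}$, so that $G_zu=G_z^Tu=u/z$. Let $\mathcal D$ be the disc $|z-1|\le\beta\gamma$. On the disc of twice this radius, $|z|\ge3/4$ and the distance to the spectrum of $A'$ is at least $3\gamma/4$. Hence $\sqrt v\fnorm{G_z-\Id/z}\le2\theta$ there. By (F1), (F2), Eqn.~\eqref{eq:iso}, Lemma~\ref{lem:two}(b) and Markov's inequality, there is an event $\mathcal E$ of probability at least $1-\eta'$ on which
\begin{align}
&|F(\Id/z)|\ge c\quad\text{and}\quad\norm{Y(\Id/z)}=O(1)&&\text{for }|z|\ge1-3\beta,\label{eq:e1}\\
&|F(G_z)-F(\Id/z)|+\norm{Y(G_z)-Y(\Id/z)}=O(\theta)&&\text{for }z\in\mathcal D,\label{eq:e2}\\
&|u^TY(G_z)-F(G_z)|=O(\sqrt v)&&\text{for }z\in\mathcal D.\label{eq:e3}
\end{align}
We now work on $\mathcal E$. For small $\theta$ we have $|F(G_z)|\ge c/2$ on $\mathcal D$. The formula for a rank-one update of a determinant gives
\[
\frac{z\det(z\Id-\At)}{\det(z\Id-A')}=(z-1)F(G_z)-\big(u^TY(G_z)-F(G_z)\big).
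\]
On $\partial\mathcal D$, the first term has modulus at least $\beta\gamma c/2$ and the second is $O(\theta\gamma)$. By Rouch\'e's theorem, $\At$ has exactly one eigenvalue in $\mathcal D$, which must be $\widetilde\mu$. Eqn.~\eqref{eq:e3} then gives $|\widetilde\mu-1|=O(\sqrt v)$. Since $\sqrt v=\fnorm A/\sqrt s$, this is the first claim of the theorem.

Let $y=Y(G_{\widetilde\mu})/F(G_{\widetilde\mu})=(\Id-G_{\widetilde\mu}X)^{-1}u$. The last display shows that $u^Ty=\widetilde\mu$. We also have $(\widetilde\mu\Id-A'-X)y=\widetilde\mu u$. Therefore $\At y=\widetilde\mu y$, and
\[
|u^T\widetilde u|^2=|\widetilde\mu|^2/\norm y^2 .
\]
By Eqn.~\eqref{eq:e1}, the function $Y(\Id/z)/F(\Id/z)=\sum_{m\ge0}z^{-m}X^mu$ is holomorphic and $O(1)$ for $|z|\ge1-3\beta$. Cauchy's estimate gives $\norm{X^mu}=O((1-3\beta)^m)$. Together with Eqn.~\eqref{eq:e2} and $|\widetilde\mu-1|=O(\theta)$, this yields
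\[
\Big\|y-\sum_{m=0}^KX^mu\Big\|_2=O\big(\theta+(1-3\beta)^K\big).
\]
Choose $K$, and then $C$, so that this error, $|\widetilde\mu-1|$ and $\sqrt{C_Kv}$ are all at most $\eta'$. By Lemma~\ref{lem:walks}, $\E[1_{\mathcal E}\norm y^2]\le((1-\tau)^{-1/2}+2\eta')^2$. Finally, Cauchy--Schwarz gives
\[
\E|u^T\widetilde u|^2\ \ge\ \frac{(1-\eta')^2\,\Prob(\mathcal E)^2}{\E[1_{\mathcal E}\norm y^2]}\ \ge\ (1-\tau)\frac{(1-\eta')^4}{(1+2\eta')^2}\ \ge\ 1-\tau-8\eta' .
\]
Since $\tau=nk/s$ and $8\eta'=\eta$, the proof of Theorem~\ref{thm:vec} is complete.

\end{document}
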